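# Worst-Case Tree Size of Eigenvector Branching for Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Cory-Wright, Lo and Pauphilet solve rank-$k$ matrix completion to tolerance $\epsilon$ by branching on eigenvector disjunctions over the matrix perspective relaxation. We study how large the trees of their two-piece scheme can become. For $k=2$ and a sequence $\epsilon\to0$, we construct $3\times6$ instances that require $2^{\Omega(\epsilon^{-1/4})}$ nodes. This holds when the solver returns the analytic center or the minimum-norm point of the optimal set, and coordinate eigenvectors of diagonal matrices. When ties may be broken adversarially, the largest tree size $N$ on instances with $n$ rows satisfies $\log\log N=\Theta(n\log(1/\epsilon))$ for $k\ge2$, $n\ge2k+4$ and $\epsilon\le(405n)^{-4}$. In contrast, every run with $k=1$ has size polynomial in $1/\epsilon$ for fixed $n$. The same is true at every rank if the disjunctions are rounded to a grid and lower-dimensional children are discarded.

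## 1. Introduction

This paper examines how far the convergence guarantee of Bertsimas et al. (2023a) can be strengthened. Their algorithm takes entries $A_{i,j}$, $(i,j)\in\mathcal I$, of an $n\times m$ matrix and solves

$$\min_{X\in\mathbb R^{n\times m}}\ \frac1{2\gamma}\|X\|_F^2+\frac12\sum_{(i,j)\in\mathcal I}(X_{i,j}-A_{i,j})^2\quad\text{s.t.}\quad\operatorname{Rank}(X)\le k.\tag{1}$$

It models the column space of $X$ by a matrix $Y=UU^\top$, relaxes this equation to $Y\succeq UU^\top$, and branches along a leading eigenvector of $Y-UU^\top$. Their Theorem 1 guarantees termination for every tolerance $\epsilon>0$.

A grid search over $U$ takes polynomially many steps in $1/\epsilon$ when $n$ is fixed, and one would expect branch-and-bound to do at least as well. We show that this expectation is correct at rank one and fails from rank two onward.

### 1.1. Literature Review

Our results relate to three lines of work.

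**Eigenvector branching.** Eigenvector disjunctions originate with Saxena et al. (2010), and Anstreicher (2022) branches on them for two-trust-region problems. The closest work to ours is Bertsimas et al. (2023a). Their convergence proof packs balls in $(Y,U)$-space, which bounds the depth of the tree by $O(k/\epsilon)^{n(n+1)/2+nk}$ and its size by an exponential of this quantity. Their only negative result concerns McCormick branching. Cory-Wright and Pauphilet (2026) subsequently strengthen the relaxation. We know of no earlier superpolynomial lower bound or polynomial upper bound in $1/\epsilon$ for this scheme.

**Tree size.** Lower bounds for integer programming trees rely on a growing dimension (Dey et al. 2021a, Gläser and Pfetsch 2023). Dey et al. (2021b) show that branching only on variables that are fractional in the relaxed solution can be exponentially wasteful. In fixed dimension, analyses of the cluster problem give box counts that grow like powers of $1/\epsilon$ (Du and Kearfott 1994, Wechsung et al. 2014).

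**Cutting planes.** Kelley's method can take exponentially many steps when an adversary selects well-separated points of a sphere among tied solutions (Nesterov 2004, Section 3.3.2). Section 4 borrows this idea to produce long paths.

### 1.2. Contributions

We analyze the two-piece scheme in exact arithmetic, without the optional minor inequalities, and make three contributions.

First, we construct rank-two instances of size $3\times6$, depending on $\epsilon$, that require $2^{\Omega(\epsilon^{-1/4})}$ nodes (Theorem 1). We assume one of two standard rules for selecting an optimal solution, and coordinate eigenvectors for diagonal matrices. These assumptions are used at only $O(\log(1/\epsilon))$ nodes. The node order and the incumbent heuristics are arbitrary.

Second, for $2\le k\le n/2-2$ and small $\epsilon$, the worst case over all instances and tie-breaking choices is $2^{(1/\epsilon)^{\Theta(n)}}$ (Theorem 2). Thus the doubly exponential form of the existing guarantee is unavoidable, although its inner exponent improves from order $n^2$ to order $n$.

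Third, for fixed $n$ we prove bounds polynomial in $1/\epsilon$ at rank one (Theorem 3) and for a rounded scheme at every rank (Theorem 4).

### 1.3. Structure

Section 2 describes the algorithm and bounds its depth. Sections 3 and 4 prove the lower bounds, and Section 5 proves the polynomial upper bounds.

### 1.4. Notations

We write $[n]=\{1,\dots,n\}$, $e_i$ for a coordinate vector, and $Y_J$ for the principal submatrix of $Y$ indexed by $J$. Unmarked norms are Euclidean or spectral. Throughout, $k\le n$ and $0<\epsilon\le1$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. Relaxations, Disjunctions, and Tree Depth

In this section, we describe the algorithm and establish two tools for its analysis.

### 2.1. The Branching Scheme

The root relaxation is the matrix perspective relaxation (Bertsimas et al. 2023b), with the additional variable $U\in\mathbb R^{n\times k}$:

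$$\min\ f(Y)\quad\text{s.t.}\quad UU^\top\preceq Y\preceq I,\quad\operatorname{tr}Y\le k.\tag{2}$$

Here $f(Y)$ is the minimum, over $X$ with columns in the range of $Y$, of the objective of (1) with $\|X\|_F^2$ replaced by $\operatorname{tr}(X^\top Y^\dagger X)$. Suppose column $j$ is observed on the rows $J_j$, with values $a_j$. Substituting $X=Y^{1/2}B$ gives one ridge regression per column, so

$$f(Y)=\frac12\sum_j a_j^\top(I+\gamma Y_{J_j})^{-1}a_j.$$

We call $S=Y-UU^\top$ the *residual*. A feasible point of (2) is *$\epsilon$-feasible* if $\lambda_{\max}(S)\le\epsilon$.

A *cut* is a triple $(x,b,\sigma)$ with $\|x\|\le1$, $b\in[-1,1]^k$ and $\sigma\in\{\pm1\}^k$. Put $t=U^\top x$, and define the *margins* $z_j=\sigma_j(t_j-b_j)$. The cut imposes

$$z_j\ge0,\quad\sigma_jt_j\le1\quad(j\in[k]),\qquad x^\top Sx\le\sum_jz_j(1-\sigma_jt_j).\tag{3}$$

The last inequality is the linear constraint $x^\top Yx\le b^\top t+\sum_jz_j$. The inequalities $\sigma_jt_j\le1$ already follow from (2). Note that (3) implies

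$$x^\top Sx\le2\|U^\top x-b\|_1.\tag{4}$$

The *value* of a node is the optimal value of (2) under the cuts on its path. Its *cell* is the polyhedron of matrices $U$ whose margins in these cuts are nonnegative.

A *run* processes nodes in any order. It closes a node if the node is infeasible, if the returned solution is $\epsilon$-feasible, or if its value is at least the incumbent value minus $\epsilon$. Otherwise, it takes the returned optimal solution $(\hat Y,\hat U)$ and a unit leading eigenvector $x$ of its residual. It then creates $2^k$ children, with the cuts $(x,\hat U^\top x,\sigma)$. Replacing $x$ by $-x$ gives the same children.

Bertsimas et al. (2023a) also implement the *symmetry-breaking constraints* $U_{i,j}\ge0$ for $i\ge n-k+j$. Our upper bounds hold with or without them.

Incumbents may be any feasible or $\epsilon$-feasible solutions. If $Z_\epsilon$ denotes the minimum of $f$ over $\epsilon$-feasible points, then

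$$\text{every generated node with value less than }Z_\epsilon-\epsilon\text{ is branched.}\tag{5}$$

### 2.2. A Bound on the Depth

We apply the packing argument of Bertsimas et al. (2023a) to the pairs $(x,b)$ instead of $(Y,U)$.

**Proposition 1.** *Every run has depth at most $(18\sqrt k/\epsilon)^{n+k}$.*

*Proof of Proposition 1.* Let $(x,b)$ precede $(x',b')$ on a path. Let $U$ and $S$ belong to the solution that generates $(x',b')$, so that $b'=U^\top x'$ and $S\succeq\epsilon x'x'^\top$. By (4) and $\|U\|\le1$,

$$\epsilon(x^\top x')^2\le2\sqrt k\,(\|x-x'\|+\|b-b'\|).$$

If the two pairs were within distance $\delta=\epsilon/(6\sqrt k)$, the left side would exceed $0.9\epsilon$ and the right side would be below $0.5\epsilon$. The pairs on a path are therefore $\delta$-separated in a ball of radius $\sqrt2$ in $\mathbb R^{n+k}$. Their number is at most $(1+2\sqrt2/\delta)^{n+k}$. ∎

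### 2.3. Instances with a Prescribed Root Solution

Our instances have $\gamma=1$. Fix a diagonal matrix $0\preceq Y^\star\preceq I$, and write $\Delta=Y-Y^\star$. A *block on $J$ with weight $\omega$* consists of $|J|$ columns observed exactly on the rows $J$, with values $\sqrt\omega\,(I+Y^\star_J)$.

**Lemma 1.** *A block contributes $\omega\left(\phi_J(Y)-\frac12\operatorname{tr}\Delta_J\right)$ to $f(Y)-f(Y^\star)$, where $\phi_J$ is a convex function of $Y_J$ that vanishes at $Y^\star_J$. For $0\preceq Y\preceq I$,*

$$\phi_J(Y)\ge\tfrac14\|\Delta_J\|_F^2,\qquad\|\nabla\phi_J(Y)\|_F\le\tfrac32\|\Delta_J\|_F.$$

*Proof of Lemma 1.* Put $M=I+Y_J$. The block contributes the convex function $\frac\omega2\operatorname{tr}\big((M-\Delta_J)M^{-1}(M-\Delta_J)\big)$ to $f$. Expanding gives the formula, with $\phi_J=\frac12\operatorname{tr}(\Delta_JM^{-1}\Delta_J)$. The gradient of $\phi_J$ is

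$$\tfrac12\left(M^{-1}\Delta_J+\Delta_JM^{-1}-M^{-1}\Delta_J^2M^{-1}\right).$$

Both bounds follow from $I\preceq M\preceq2I$ and $\|\Delta_J\|\le1$. ∎

## 3. Exponential Trees in Fixed Dimension

In this section, we consider two rules for selecting an optimal solution of a node. The *minimum-norm rule* minimizes $\|U\|_F$. The *analytic-center rule*, a standard idealization of an interior-point solver, maximizes the sum of the logarithms of the slacks over the optimal set. As usual, scalar constraints that are tight on the whole set are omitted, and a matrix slack contributes its log-determinant on its largest range.

**Theorem 1.** *There is a constant $c>0$ such that, for arbitrarily small $\epsilon$, some $3\times6$ instance with $k=2$, $\gamma=1$ and observations in $[0,2]$ has the following property. Every run that uses the analytic-center rule, and selects a coordinate eigenvector whenever the residual is diagonal, generates at least $2^{c\epsilon^{-1/4}}$ nodes.*

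*The same statement holds for the minimum-norm rule. After two unobserved rows are appended, both statements also hold with the symmetry-breaking constraints.*

The proof exhibits a node below which every cut can be satisfied by a small change in the first column of $U$. The disjunction also splits the second column. Both sides of that split contain the unchanged column, so the number of nodes doubles while the bound barely moves.

### 3.1. The Instance

We treat $n=3$ and $n=5$ together; for $n=3$, ignore rows 4 and 5. Let $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant. Set

$$y=1-\eta/2,\qquad Y^\star=\operatorname{Diag}(y,y,\eta,0,0),\qquad\epsilon=\eta^2/4000.$$

Take blocks on $\{1,2\}$ and $\{3\}$ with weight $1$, and a block on $[3]$ with weight $\eta$. With $f^\star=f(Y^\star)$, Lemma 1 gives

$$f(Y)-f^\star=\tfrac{1+\eta}2\left(2-\operatorname{tr}Y_{[3]}\right)+\phi_{\{1,2\}}+\phi_{\{3\}}+\eta\,\phi_{[3]}.\tag{6}$$

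All four terms are nonnegative on the feasible set of (2), and $Y^\star$ is the only optimal $Y$.

Call a feasible point of (2) *low* if $f(Y)\le f^\star+\eta^2/1600$. By (6), low points satisfy

$$\|\Delta_{\{1,2\}}\|_F\le\frac\eta{20},\quad|\Delta_{3,3}|\le\frac\eta{20},\quad\|\Delta_{[3]}\|_F\le\frac{\sqrt\eta}{20},\quad Y_{4,4}+Y_{5,5}\le\frac{\eta^2}{800}.\tag{7}$$

**Lemma 2.** *Every low point has $\lambda_{\max}(S)\ge0.9\eta$. Consequently, every generated node with value at most $f^\star+\eta^2/3200$ is branched.*

*Proof of Lemma 2.* Consider $Y_{[3]}-0.9\eta I$. By (7), its leading $2\times2$ block is at least $I/2$, its last diagonal entry is at least $\eta/20$, and its off-diagonal block has squared norm at most $\eta/400$. By the Schur complement, it is positive semidefinite.

Some unit vector $w$ supported on $[3]$ is orthogonal to both columns of $U$. Hence $w^\top Sw=w^\top Yw\ge0.9\eta>\epsilon$. It follows that $Z_\epsilon\ge f^\star+\eta^2/1600$, and (5) applies. ∎

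### 3.2. The First Cuts

Put $\sigma^1=(1,1)$ and $\sigma^2=(1,-1)$. For $i\in\{1,2\}$, the *cut of radius $r$ on row $i$* is $(e_i,r\sigma^i/\sqrt2,\sigma^i)$. The next lemma is the only place where we use the selection rules.

**Lemma 3.** *For either rule, there are arbitrarily small $\eta$ for which every run as in Theorem 1 generates a node $\nu_0$ of depth $O(\log(1/\eta))$ such that:*

1. *All cuts on its path have $x\in\{e_1,e_2\}$. They include a cut of radius $r$ on each of rows 1 and 2, where $r^2=y-1.2\eta$.*
2. *Its value is $f^\star$, its returned matrix $\hat U$ has a zero third row, and it is branched with $x=e_3$ and $b=0$.*

*Proof of Lemma 3.* Consider a node whose cuts are all of the above form, with radii in $[0,\sqrt y)$. Let $\mathcal U$ be the set of $U$ for which $(Y^\star,U)$ is feasible at this node. Rows 4 and 5 vanish on $\mathcal U$, so the symmetry-breaking constraints for $n=5$ are identically tight.

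Call $U$ *symmetric* if its first two rows are $s_1\sigma^1/\sqrt2$ and $s_2\sigma^2/\sqrt2$ and its other rows vanish. Its residual is then

$$\operatorname{Diag}(y-s_1^2,\ y-s_2^2,\ \eta,\ 0,\ 0).\tag{8}$$

For symmetric $U$, a cut of radius $r$ on row $i$ requires $r\le s_i\le\sqrt2$ and $y\le rs_i+\sqrt2(s_i-r)$. The latter inequality reads $s_i\ge\psi(r)$, where

$$\psi(r)=\frac{y+\sqrt2\,r}{\sqrt2+r},\qquad y-\psi(r)^2=\frac{2-y}{(\sqrt2+r)^2}\,(y-r^2).\tag{9}$$

On $[0,\sqrt y)$, the function $\psi$ is increasing and satisfies $r<\psi(r)<\sqrt y$. So some symmetric $U$ satisfies all cuts strictly and has $S_{[3]}\succ0$. In particular, the node has value $f^\star$, and its optimal set is $\{Y^\star\}\times\mathcal U$.

Two maps preserve $\mathcal U$, the norm and the barrier. One negates row 3. The other swaps the columns and negates row 2. Their common fixed points in $\mathcal U$ are symmetric. Each rule has a unique optimizer on $\mathcal U$, so it returns a symmetric $U$.

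On symmetric matrices, both rules separate into one problem for $s_1$ and one for $s_2$. A row without cuts receives the value $r_0=0$. Suppose a row has cuts of radii $r_0<\dots<r_\ell$. The minimum-norm rule gives it the value $r_{\ell+1}=\psi(r_\ell)$. The analytic-center rule gives it the maximizer $r_{\ell+1}$, over $s\in(\psi(r_\ell),\sqrt y)$, of

$$\log(y-s^2)+\sum_{i=0}^{\ell}\left[\log(s-\psi(r_i))+2\log(s-r_i)+2\log(\sqrt2-s)\right].$$

Both recursions are also defined at $\eta=0$. By induction, each $r_\ell$ is continuous in $\eta\in[0,\eta_0]$. For the analytic center, this follows from the implicit function theorem, because the second derivative in $s$ is negative.

Put $h_\ell=y-r_\ell^2>0$. By (9), $h_{\ell+1}\le0.6\,h_\ell$, so $h_\ell\le0.6^\ell$. For every large $\ell$, the function $h_\ell-1.2\eta$ is thus positive at $\eta=0$ and negative at $\eta=\eta_0$. Choose $\eta$ to be one of its zeros. Then $\eta\le0.6^\ell$, and

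$$h_0>\dots>h_\ell=1.2\eta>\eta>h_{\ell+1}.$$

Starting at the root, follow the child with signs $\sigma^i$ whenever $x=e_i$, $i\in\{1,2\}$. Every node reached is branched, by Lemma 2. By (8), each of the two rows receives the cuts of radii $r_0,\dots,r_\ell$, after which the leading eigenvector is $e_3$. Take $\nu_0$ to be the resulting node, which has depth $2\ell+2$. ∎

### 3.3. Doubling Below $\nu_0$

Fix $\eta$ and $\nu_0$ as in Lemma 3. We first show that the cuts already imposed restrict the subsequent eigenvectors.

**Lemma 4.** *At every low point feasible for $\nu_0$, we have $\operatorname{tr}S\le1.6\eta$, and every unit leading eigenvector of $S$ satisfies $x_3^2\ge0.4$. The entries of $U$ outside its first two rows are $O(\sqrt\eta)$, and the matrices $U$ of any two such points differ by $O(\sqrt\eta)$.*

*Proof of Lemma 4.* Let $z_1,z_2\ge0$ be the margins of the cut of radius $r$ on row $i\in\{1,2\}$. By (7),

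$$r^2+\sqrt2\,r(z_1+z_2)\le\|U^\top e_i\|^2\le Y_{i,i}\le r^2+1.25\eta.$$

Since $r\to1$ as $\eta\to0$, we obtain $z_1+z_2\le0.89\eta$. This determines rows 1 and 2 of $U$ up to $O(\eta)$. Every other row $i$ has squared norm at most $Y_{i,i}\le1.05\eta$. The claims about $U$ follow.

By (3), for $i\in\{1,2\}$,

$$S_{i,i}\le(1-r/\sqrt2)(z_1+z_2)\le0.265\eta.$$

Together with (7), this gives $\sum_{i\ne3}S_{i,i}\le0.54\eta$ and $\operatorname{tr}S\le1.6\eta$. Finally, $S\succeq0.9\eta\,xx^\top$ by Lemma 2, so $0.9(1-x_3^2)\le0.54$. ∎

Call a node *forward* if it is $\nu_0$ or is reached from $\nu_0$ through cuts with $\sigma_1x_3>0$. There is no condition on $\sigma_2$.

**Lemma 5.** *A forward node with value $Z\le f^\star+\eta^2/3200$ has two forward children, each with value at most $Z+O(\eta^{5/2})$.*

*Proof of Lemma 5.* The node is branched by Lemma 2, and $x_3\ne0$ by Lemma 4. Hence it has two forward children. We construct one point that is feasible for both.

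Let $(\hat Y,\hat U)$ be the returned solution, $\hat S$ its residual, and $u$ the first column of $\hat U$. We have $u_3\ge0$: at $\nu_0$ this holds by Lemma 3, and below $\nu_0$ it is imposed by the first forward cut. Define

$$\tau=30\eta,\qquad\theta=\frac{2\tau u_3+\tau^2}{\operatorname{tr}\hat S},\qquad U'=\hat U+\tau e_3e_1^\top,\qquad Y'=U'U'^\top+(1-\theta)\hat S.$$

By Lemmas 2 and 4, $0\le\theta=O(\sqrt\eta)$. The new residual therefore lies between $0$ and $\hat S$, and $\operatorname{tr}Y'=\operatorname{tr}\hat Y$. The change in $Y$ is

$$D=Y'-\hat Y=\tau(e_3u^\top+ue_3^\top)+\tau^2e_3e_3^\top-\theta\hat S.$$

Its entries $(1,3)$, $(2,3)$, $(3,1)$ and $(3,2)$ are $O(\eta)$. All its other entries are $O(\eta^{3/2})$.

*The constraint $Y'\preceq I$.* Partition $I-Y'$ according to $\{1,2\}$ and its complement. By (7), the two diagonal blocks are at least $0.4\eta I$ and $I/2$, and the off-diagonal block has norm at most $\sqrt\eta/10$. The Schur complement is positive semidefinite.

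*Constraints imposed above $\nu_0$.* These cuts, and the symmetry-breaking constraints for $n=5$, do not involve the third row of $U$. They remain satisfied because the residual has not increased.

*Cuts generated at or below $\nu_0$.* Let $(x,b,\sigma)$ be such a cut on the path, or either new forward cut. Node values do not decrease along a path, so the cut was generated at a low point. Lemma 4 gives

$$|x_3|\ge0.63,\qquad|b_1|\le\sqrt{0.6}+O(\sqrt\eta)\le0.8.$$

Passing from $\hat U$ to $U'$ leaves $z_2$ unchanged and increases $z_1$ by $\tau|x_3|\ge18\eta$. By Lemma 4, $z_1$ remains $O(\sqrt\eta)$, so it stays in $[0,0.1]$. On this interval, the term $z_1(1-\sigma_1b_1-z_1)$ in (3) is nondecreasing and at least $0.1z_1$. The old cuts thus remain satisfied.

For a new cut, $z_2=0$ for either choice of $\sigma_2$. The right side of the last inequality in (3) is at least $1.8\eta\ge\operatorname{tr}\hat S$. Hence $(Y',U')$ is feasible for both children.

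*The objective.* Since $\operatorname{tr}D=0$ and $D_{4,4},D_{5,5}\le0$, the first term in (6) does not increase. Convexity and Lemma 1 give

$$\phi_J(Y')-\phi_J(\hat Y)\le\tfrac32\|(Y'-Y^\star)_J\|_F\,\|D_J\|_F.$$

For $J=\{1,2\}$ and $J=\{3\}$, this is $O(\eta)\cdot O(\eta^{3/2})$. For $J=[3]$, it is $O(\sqrt\eta)\cdot O(\eta)$, and this term has weight $\eta$. The total increase is $O(\eta^{5/2})$. ∎

*Proof of Theorem 1.* The node $\nu_0$ has value $f^\star$. By induction, Lemma 5 applies to all forward nodes for $\Omega(\eta^2/\eta^{5/2})$ levels. They form a complete binary tree of depth $\Omega(\eta^{-1/2})=\Omega(\epsilon^{-1/4})$. ∎

**Remark 1.** Since $f^\star=5(1+\eta)/2$, absolute and relative optimality gaps agree up to a constant factor on these instances. The lower bound applies even if an optimal solution of (1) is supplied at the root.

## 4. Doubly Exponential Trees

In this section, we allow any choice among optimal solutions and leading eigenvectors, as the existing convergence theorem does. Let $N(n,k,\epsilon)$ be the largest number of nodes in a run on an instance with $n$ rows.

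**Theorem 2.** *Let $k\ge2$, $n\ge2k+4$ and $\epsilon\le(405n)^{-4}$. With or without the symmetry-breaking constraints,*

$$\left(405k\sqrt\epsilon\right)^{-(n-k-3)/4}\ \le\ \log_2N(n,k,\epsilon)\ \le\ 1+k\left(18\sqrt k/\epsilon\right)^{n+k}.$$

*In particular, $\log\log N(n,k,\epsilon)=\Theta(n\log(1/\epsilon))$.*

*Proof of Theorem 2.* The upper bound follows from Proposition 1, because each node has at most $2^k$ children.

*The instance.* Set $p=n-k$, $\eta=5\sqrt\epsilon$ and $\rho=\sqrt{1-p\eta/k}$. Take $Y^\star=\operatorname{Diag}(\eta I_p,\rho^2I_k)$, with blocks of weight $1$ on $[p]$ and on its complement. By Lemma 1,

$$f(Y)-f(Y^\star)=\tfrac12(k-\operatorname{tr}Y)+\phi_{[p]}+\phi_{[n]\setminus[p]}.$$

Every feasible $Y$ with the same two diagonal blocks as $Y^\star$ therefore attains the root value.

Since $p>k$, at any $\epsilon$-feasible point the matrix $Y_{[p]}$ has an eigenvalue at most $\epsilon\le\eta/2$. Hence $Z_\epsilon-f(Y^\star)\ge\eta^2/16>\epsilon$. By (5), every generated node that attains the root value is branched.

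*The run.* Put $\delta=3(k\eta)^{1/4}$. A maximal $\delta$-separated subset of the unit ball of $\mathbb R^{p-3}$ has $L\ge\delta^{-(p-3)}$ points. Lifting them to a hemisphere gives $\delta$-separated unit vectors $w_0,\dots,w_{L-1}\in\mathbb R^{p-2}$.

We build a binary subtree in which each node carries an open interval, starting with $(0,1)$ at the root. At a node of depth $\ell<L$, let $\theta$ be the midpoint of its interval. With $\alpha=\sqrt{\eta/(4k)}$, let $V\in\mathbb R^{p\times k}$ have its first $k-1$ columns equal to $\alpha(1,w_\ell,0)$ and its last column equal to $\alpha(-\theta,0_{p-2},1)$. The solver returns

$$U=\begin{pmatrix}V\\\rho I_k\end{pmatrix},\qquad Y=\begin{pmatrix}\eta I_p&\rho V\\\rho V^\top&\rho^2I_k\end{pmatrix},\qquad x=\frac{(1,-w_\ell,\theta,0_k)}{\sqrt{2+\theta^2}}.$$

We have $\|V\|^2\le\eta/2$, so $S=\operatorname{Diag}(\eta I_p-VV^\top,0)\succeq0$. We also have $\operatorname{tr}Y=k$, and $Y\preceq I$ because $\rho^2\|V\|^2\le(1-\eta)p\eta/k$. The symmetry-breaking constraints hold, since the last $k$ rows of $U$ are nonnegative. Finally, $U^\top x=0$, so $x$ is a leading eigenvector of $S$ and $b=0$.

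We continue in the two children with $\sigma_1=\dots=\sigma_{k-1}=1$. The child with $\sigma_k=1$ receives the lower half of the interval, and the other child receives the upper half.

It remains to check this cut at the solution $(Y',U')$ of a descendant with parameters $\ell'>\ell$ and $\theta'$. Its margins are

$$z_j=\frac{\alpha(1-w_\ell^\top w_{\ell'})}{\sqrt{2+\theta^2}}\ge\frac{\alpha\delta^2}{2\sqrt3}>\eta\quad(j<k),\qquad z_k=\frac{\alpha\sigma_k(\theta-\theta')}{\sqrt{2+\theta^2}}>0.$$

Since $b=0$ and $x^\top Y'x=\eta$, the cut holds. Every prescribed solution is thus feasible for its node, and it is optimal because it attains the root value. The run has at least $2^L$ nodes, with $L\ge(405k\sqrt\epsilon)^{-(p-3)/4}$.

The last claim of the theorem follows from $405k\le\epsilon^{-1/4}$ and $n-k-3\ge n/4$. ∎

**Remark 2.** In this run, the global lower bound equals the root bound until at least $2^L-1$ nodes have been branched. All margins at the prescribed solutions are positive, so these nodes have full-dimensional cells, with disjoint interiors at each depth. Deleting duplicate or lower-dimensional children therefore does not remove the example.

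## 5. Polynomial Trees

In this section, we show that the blow-up disappears if the rank is one or if the disjunctions are rounded.

### 5.1. Rank One

Cells can be arbitrarily thin, so a single volume comparison does not bound their number. However, an eigenvector must be nearly orthogonal to every earlier cut that has become thin. This limits how often the comparison has to be restarted.

**Theorem 3.** *For $k=1$, every run generates at most $(6n/\epsilon)^{3(n+1)^2}$ nodes.*

*Proof of Theorem 3.* Let $K(\nu)\subseteq\mathbb R^n$ be the intersection of the cell of $\nu$ with the unit ball. It is nonempty, because the cell of a child contains the vector $\hat U$ of its parent. Put $\delta=\epsilon/(2n^2)$. Call a cut *thin at $\nu$* if its margin is at most $\delta$ throughout $K(\nu)$.

Mark the root. Proceeding downward, mark a node $\nu$ if some cut between its nearest marked proper ancestor and $\nu$ is thin at $\nu$.

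*Each path has at most $n$ marked nodes besides the root.* Let $x_1,x_2,\dots$ be the directions of cuts responsible for the successive marks. For $i<j$, the $i$th of these cuts is already thin at the node that generates $x_j$. Let $S$ be the residual there, with leading eigenvalue $\lambda>\epsilon$. By (4),

$$\lambda(x_i^\top x_j)^2\le x_i^\top Sx_i\le2\delta,$$

so $|x_i^\top x_j|<1/n$. The Gram matrix of $n+1$ such unit vectors would be strictly diagonally dominant, and hence nonsingular. This is impossible in $\mathbb R^n$.

*The subtrees between marks are small.* The *group* of a marked node $\mu$ consists of $\mu$ and the descendants reached without meeting another mark. We use the Minkowski–Radon inequality (Bonnesen and Fenchel 1934): a nonnegative affine function on a convex body of dimension at most $n$ takes at least $1/(n+1)$ of its maximum at the centroid.

Let $\nu$ belong to the group, and let $g$ be the centroid of $K(\nu)$ in its affine hull. No cut between $\mu$ and $\nu$ is thin at $\nu$, so each has margin greater than $\delta/(n+1)$ at $g$. With $\theta=\delta/(2n+2)$, these margins are positive throughout

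$$C(\nu)=(1-\theta)g+\theta K(\mu)\subseteq K(\mu).$$

Two distinct leaves of the group descend from sibling nodes, whose cuts have opposite margins. Their sets $C(\nu)$ are therefore disjoint. Comparing volumes in the affine hull of $K(\mu)$ shows that the group has at most $\theta^{-n}\le(8n^3/\epsilon)^n$ leaves. By Proposition 1, it has at most

$$B=2(18/\epsilon)^{n+1}(8n^3/\epsilon)^n$$

nodes. Each group has at most $2B$ marked children. The whole tree thus has at most $B\sum_{i=0}^n(2B)^i\le(2B)^{n+1}$ nodes, and $2B\le(6n/\epsilon)^{3(n+1)}$. ∎

### 5.2. Rounded Disjunctions

Put $h=\epsilon/(8n)$. The *rounded scheme* rounds the entries of $x$ toward zero to multiples of $h$, obtaining $\tilde x$. It rounds $\hat U^\top\tilde x$ in the same way, obtaining $\tilde b$. It then branches on the cuts $(\tilde x,\tilde b,\sigma)$ and discards every child whose cell has empty interior. This last test is a linear program.

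**Theorem 4.** *For every $k$, each point with $Y=UU^\top$ that is feasible for a branched node of the rounded scheme is feasible for a retained child. Every run of this scheme retains at most $(17n/\epsilon)^{4kn^2}$ nodes.*

*Proof of Theorem 4.* The union of the retained cells is closed and dense in the full-dimensional cell of the parent, so it equals that cell. A point with $S=0$ and nonnegative margins satisfies (3). This proves the first claim.

Since $\|x-\tilde x\|\le1/8$, we have $\tilde x\ne0$ and $\tilde x^\top\hat S\tilde x\ge(7/8)^2\epsilon$. On the other hand, $2\|\hat U^\top\tilde x-\tilde b\|_1\le2kh\le\epsilon/4$. By (4), the pair $(\tilde x,\tilde b)$ cannot have been used at an ancestor. Each of its coordinates takes at most $G=17n/\epsilon$ values, so a path contains at most $G^{n+k}$ nodes.

Each column of $U$ is cut only by hyperplanes from a fixed family of at most $G^{n+1}-1$. They divide $\mathbb R^n$ into at most $G^{n(n+1)}$ open regions. The cells of the leaves have disjoint interiors, and each contains a product of $k$ such regions. The tree therefore has at most $G^{kn(n+1)+n+k}\le G^{4kn^2}$ nodes. ∎

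## 6. Conclusion

In fixed dimension, the finite convergence of eigenvector branching can be upgraded to a polynomial bound in $1/\epsilon$ at rank one. At rank two it cannot, even with analytic-center solutions and an optimal incumbent. Rounding the disjunctions and discarding lower-dimensional children restores a polynomial bound at every rank.

Our lower bounds are asymptotic, use instances that depend on $\epsilon$, and do not describe typical data. We have not proved a lower bound for every rule that selects among tied solutions. Whether some such rule makes the unrounded scheme polynomial at rank two remains open.
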